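# Convergence of Shuffled AdaGrad for Non-convex Objectives: Exact Rates and the Role of Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of AdaGrad without replacement on non-convex finite sums with smooth components and affine noise variance. The known bound on the squared gradient norm after $T$ epochs is $\mathcal O(\ln T/\sqrt T)$ (Wang et al., 2023), and its proof never uses that the permutations are random. We show that the true rate depends on how they are chosen. Under random reshuffling it is $\Theta(\ln\ln T/\sqrt T)$. With a fixed order it is $\Theta(\sqrt{\ln T\,\ln\ln T}/\sqrt T)$, and no sequence of orders is worse. For AdaGrad-Norm it is $\Theta(1/\sqrt T)$ whatever the order. All three statements hold for every learning rate. The upper bound for reshuffling uses a new auxiliary function that absorbs the bias of an epoch and needs only Lipschitz gradients. The lower bounds show where the unusual factors come from: a coordinate with a small adaptive rate can drive coordinates with large adaptive rates uphill.

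## 1 Introduction

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) gives each coordinate its own learning rate, computed from the gradients that the coordinate has seen. Most of its theory assumes independent samples. In practice the data are read in epochs, as in Algorithm 1.

> **Algorithm 1: Shuffled AdaGrad**
>
> **Input:** $f=\frac1n\sum_{i=1}^nf_i$, learning rate $\eta>0$, point $w_1\in\mathbb R^d$, conditioner $\nu=(\nu_0,\dots,\nu_0)$ with $\nu_0>0$.
>
> **For** $k=1,2,\dots$:
> 1. Choose a permutation $\tau_k$ of $[n]$ and set $w_{k,1}=w_k$.
> 2. For $j=1,\dots,n$: compute $g_{k,j}=\nabla f_{\tau_k(j)}(w_{k,j})$, update $\nu\leftarrow\nu+g_{k,j}^{\odot2}$, and set $w_{k,j+1}=w_{k,j}-\frac{\eta}{\sqrt\nu}\odot g_{k,j}$.
> 3. Set $w_{k+1}=w_{k,n+1}$.
>
> AdaGrad-Norm uses a scalar conditioner, $\nu\leftarrow\nu+\|g_{k,j}\|^2$.

Wang et al. (2023, Theorem 7) prove that randomly reshuffled AdaGrad satisfies $\min_{k\le T}\|\nabla f(w_k)\|^2=\mathcal O(\ln T/\sqrt T)$ for every $\eta$. We know of no sharper bound. It is the same rate that they obtain for independent sampling, and their argument applies to any sequence of permutations. It therefore leaves a basic question unanswered. **Does AdaGrad gain anything from the randomness of reshuffling?**

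To see where the order could matter, let $s_k=w_{k+1}-w_k$, and let $b_k=\frac1n\sum_jg_{k,j}$ be the average of the gradients used in epoch $k$. The descent lemma gives

$$
f(w_{k+1})-f(w_k)\le\underbrace{\langle b_k,s_k\rangle}_{\text{Main}}+\underbrace{\langle\nabla f(w_k)-b_k,s_k\rangle}_{\text{Bias}}+\underbrace{\tfrac L2\|s_k\|^2}_{\text{Second Order}}.\tag{1}
$$

The "Bias" term costs about one adaptive rate times the squared distance travelled inside the epoch.

- For AdaGrad-Norm, travelling lowers the only rate there is, and the total cost is bounded.
- For AdaGrad, one coordinate can do the travelling while another keeps a large rate. The total cost can then grow with $T$.

**Contributions.** We find the exact order of this growth, and with it the exact convergence rate.

| Method | Order of the components | Worst-case $\min_{k\le T}\Vert\nabla f(w_k)\Vert^2$ |
|---|---|---|
| AdaGrad | fixed, or worst sequence of orders | $\Theta\big(\sqrt{\ln T\,\ln\ln T}/\sqrt T\big)$ |
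| AdaGrad | random reshuffling | $\Theta\big(\ln\ln T/\sqrt T\big)$ |
| AdaGrad-Norm | any | $\Theta\big(1/\sqrt T\big)$ |

The table holds for all fixed $n\ge3$, $d\ge5$, $\eta$ and $\nu_0$, under the assumptions of Section 2.

- For arbitrary orders we improve the bound of Wang et al. by a factor $\sqrt{\ln T/\ln\ln T}$ (Theorem 1).
- For random reshuffling we replace $\ln T$ by $\ln\ln T$, with logarithmic dependence on the failure probability (Theorem 2). One coin flip per epoch, deciding whether to read the data forwards or backwards, is already enough.
- We prove matching lower bounds (Theorem 3). They separate reshuffling from a fixed order, and AdaGrad from AdaGrad-Norm.

**Organization of this paper.** Section 2 fixes the setting, and Section 3 motivates the auxiliary function. Sections 4 and 5 treat arbitrary and random orders. Section 6 states the lower bounds, whose proofs are in Appendix B. Section 7 discusses related work.

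## 2 Preliminary

**Assumptions.** Fix $L,D_0,\Delta>0$ and $D_1\ge1$. A problem is *admissible* if $f(w_1)-f^*\le\Delta$, where $f^*=\inf f$, and the following two conditions hold.

**Assumption 1 (Smooth components).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Affine noise variance).** For all $w$, $\ \frac1n\sum_i\|\nabla f_i(w)\|^2\le D_0+D_1\|\nabla f(w)\|^2$.

These are the conditions of Wang et al., who impose the second one only along the trajectory. Our upper bounds also use it only there. We take $D_0>0$ because their bound for $D_0=0$ is $\mathcal O(1/T)$ and has no logarithm.

Write $i\prec_\tau j$ if the permutation $\tau$ visits component $i$ before component $j$. A sampling scheme is **balanced** if the $\tau_k$ are independent and identically distributed, with $\mathbb P(i\prec_{\tau_k}j)=\frac12$ for all $i\ne j$. Random reshuffling is balanced, and so is the forwards-or-backwards coin flip.

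**Normalization.** Replacing $f_i(w)$ by $f_i(\eta w)/(\eta\sqrt{\nu_0})$ reduces every statement to the case $\eta=\nu_0=1$, which we assume in all proofs. The constants $C,c>0$ may change from line to line. They depend on $n,d,\eta,\nu_0,L,D_0,D_1,\Delta$, but not on $T$ or on the failure probability. We take $T\ge16$, so that $\ln\ln T\ge1$.

**Notations.** The index $l$ always denotes a coordinate.

- $\nu_k$ is the conditioner at the start of epoch $k$, and $\gamma_{k,l}=\nu_{k,l}^{-1/2}\le1$.
- $p_{k,l}=1-\nu_{k,l}/\nu_{k+1,l}$ is its relative growth during the epoch, and $p_k=\sum_lp_{k,l}\le d$.
- $q_k=\sum_l\big(p_{k,l}^{3/2}+p_{k,l}^3/\gamma_{k+1,l}\big)$ collects higher-order errors.
- $H=1+\max_{k\le T+1}\big(f(w_k)-f^*\big)$ measures the highest loss reached.
- $\mathcal F_k=\sigma(\tau_1,\dots,\tau_{k-1})$.

The next lemma lists the elementary facts that we need. Its proof is in Appendix A.

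**Lemma 1.** *For every admissible problem, every sequence of permutations and every $k\le T$:*

*(a) Each step of epoch $k$ moves coordinate $l$ by at most $\sqrt{p_{k,l}}$. Consequently*
$$|s_{k,l}|\le n\sqrt{p_{k,l}},\qquad\gamma_{k+1,l}|b_{k,l}|\le\sqrt{p_{k,l}},\qquad\|g_{k,j}-\nabla f_{\tau_k(j)}(w_k)\|\le nL\sqrt{p_k}.$$

*(b) $s_{k,l}=-n\gamma_{k+1,l}b_{k,l}+r_{k,l}$ with $|r_{k,l}|\le np_{k,l}^{3/2}$.*

*(c) Both $\|\nabla f_i(w_k)\|^2$ and $\nu_{k+1,l}-\nu_{k,l}$ are at most $C(1+\|\nabla f(w_k)\|^2)\le CH$. This also holds for $k=T+1$.*

*(d) For every $l$ and every $\Lambda\ge1$,*
$$\sum_{k\le T}p_k\le C\ln T,\qquad\sum_{k:\,\nu_{k,l}\le\Lambda}p_{k,l}\le1+\ln\Lambda,\qquad\sum_k\gamma_{k+1,l}\,p_{k,l}\le2,\qquad\sum_{k\le T}q_k\le CH^{3/4}.$$

## 3 Motivation of the auxiliary function

Fix a threshold $\Lambda$ equal to a power of $\ln T$. Call coordinate $l$ **quiet** in epoch $k$ if $\nu_{k,l}\le\Lambda$, and **loud** otherwise. By Lemma 1, the squared steps of the loud coordinates add up to $\mathcal O(\ln T)$, and those of the quiet coordinates to $\mathcal O(\ln\ln T)$.

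Bias does little harm in a loud coordinate, because its rate is small. The dangerous part of (1) is the bias that the loud motion creates in a quiet coordinate. By the Cauchy–Schwarz inequality it costs at most the geometric mean of the two totals, $\sqrt{\ln T\ln\ln T}$. This will give Theorem 1.

To do better with random orders, we look for a function close to $f$ whose gradient is the expected value of $b_k$. For very smooth components, the modified loss of Smith et al. (2021) does this for SGD. It is derived by expanding each $\nabla f_i$ to first order. Under Assumption 1 alone, the remainder of that expansion can be as large as the bias itself.

We avoid the expansion by evaluating each component where the epoch will approximately meet it. For a diagonal matrix $P$ and a permutation $\tau$, put

$$u_j^\tau(w)=-P\sum_{i\prec_\tau j}\nabla f_i(w),\qquad b^\tau(w)=\frac1n\sum_{j=1}^n\nabla f_j\big(w+u_j^\tau(w)\big).$$

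Our auxiliary function is

$$\Psi_P(w)=\frac1n\,\mathbb E_\tau\sum_{j=1}^n\Big[f_j\big(w+u_j^\tau(w)\big)-\tfrac12\big\langle\nabla f_j(w),u_j^\tau(w)\big\rangle\Big].\tag{2}$$

Note that $\Psi_0=f$. The factor $\frac12$ makes the unwanted part of an increment of $\Psi_P$ antisymmetric in each pair of components, so it averages to zero under a balanced scheme. Lemma 3 makes this precise.

## 4 A refined convergence analysis for arbitrary orders

**Theorem 1.** *For every admissible problem, every $\eta>0$ and every sequence of permutations, AdaGrad satisfies*
$$H\le C\sqrt{\ln T\ln\ln T},\qquad\frac1T\sum_{k=1}^T\|\nabla f(w_k)\|^2\le C\,\frac{\sqrt{\ln T\ln\ln T}}{\sqrt T}.$$
*For AdaGrad-Norm, both bounds hold with $\sqrt{\ln T\ln\ln T}$ replaced by $1$.*

**Proof.** We follow the two-stage plan of Wang et al. Stage I bounds a sum of squared gradients weighted by the adaptive rates, and Stage II removes the weights.

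**Stage I: Bounding the "Bias" term.** By Lemma 1(a), the contribution of coordinate $l$ to (1) is at most $b_{k,l}s_{k,l}+C\sqrt{p_k}\,|s_{k,l}|$. Insert Lemma 1(b) and use
$$|b_{k,l}|\,p_{k,l}^{3/2}\le\tfrac12\gamma_{k+1,l}b_{k,l}^2+\tfrac12p_{k,l}^3/\gamma_{k+1,l}.$$
Since $p_k\le d$, this gives

$$f(w_{k+1})-f(w_k)\le\sum_l\Big[-\frac n2\gamma_{k+1,l}b_{k,l}^2+C\gamma_{k+1,l}|b_{k,l}|\sqrt{p_k}\Big]+Cq_k.\tag{3}$$

Take $\Lambda=\ln T$. Over the epochs $k\le T$ in which $l$ is quiet, Lemma 1(a,d) yields
$$\sum_k\gamma_{k+1,l}|b_{k,l}|\sqrt{p_k}\le\sum_k\sqrt{p_{k,l}\,p_k}\le\sqrt{(1+\ln\Lambda)\cdot C\ln T}.$$

When $l$ is loud we use instead
$$C\gamma_{k+1,l}|b_{k,l}|\sqrt{p_k}\le\frac n4\gamma_{k+1,l}b_{k,l}^2+C'\gamma_{k+1,l}\,p_k.\tag{4}$$
The last terms add up to at most $C\Lambda^{-1/2}\ln T=C\sqrt{\ln T}$.

Summing (3), we obtain for every $K\le T$
$$f(w_{K+1})-f^*+\frac n4\sum_{k\le K}\sum_l\gamma_{k+1,l}b_{k,l}^2\le C\sqrt{\ln T\ln\ln T}+CH^{3/4}.$$
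Maximizing over $K$ gives $H\le C\sqrt{\ln T\ln\ln T}$. The double sum then obeys the same bound.

For AdaGrad-Norm, Lemma 1 and (3) hold with the whole vector treated as a single coordinate, reading products as inner products and absolute values as norms. Then $p_{k,l}=p_k$. We apply (4) in every epoch, and its last terms add up to at most $2C'$ by Lemma 1(d). So $H$ and the double sum are bounded by $C$.

**Stage II: Removing the weights.** Apply the following lemma with $a_k=b_k$. ∎

**Lemma 2.** *Suppose that $\|a_k-\nabla f(w_k)\|\le C\sqrt{p_k}$ for $k\le T$, and that $\sum_{k\le T}\sum_l\gamma_{k+1,l}a_{k,l}^2\le E$ with $1\le E\le C\ln T$. Then $S:=\sum_{k\le T}\|\nabla f(w_k)\|^2\le CE\sqrt T$.*

**Proof.** By Lemma 1(c), $\nu_{T+1,l}\le C(T+S)$. Hence
$$S\le2\sum_k\|a_k\|^2+C\sum_kp_k\le CE\sqrt{T+S}+C\ln T.$$
It follows that $S\le C(E\sqrt T+E^2+\ln T)\le CE\sqrt T$. ∎

**Remark 1.** The proof uses only that the initial conditioner lies in $[1,T]$. If it is set to $\ln^2T$, then (4) can be used in every epoch at total cost $\mathcal O(1)$. With this horizon-dependent initialization, AdaGrad has rate $\mathcal O(1/\sqrt T)$ for every order.

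## 5 Extending the analysis to random reshuffling

**Theorem 2.** *For every admissible problem, every $\eta>0$ and every balanced scheme, AdaGrad satisfies, with probability at least $1-\delta$,*
$$H\le C\Big(\ln\ln T+\ln\frac1\delta\Big),\qquad\frac1T\sum_{k=1}^T\|\nabla f(w_k)\|^2\le C\,\frac{\ln\ln T+\ln(1/\delta)}{\sqrt T}.$$

Integrating over $\delta$ gives the rate $\mathcal O(\ln\ln T/\sqrt T)$ in expectation. The key step is a descent lemma for $\Psi_P$, which holds even though $\Psi_P$ need not be differentiable.

**Lemma 3.** *Let the law of $\tau$ be balanced, let $\|P\|\le1$, and let $\mu=\max_{j,\tau}\|u_j^\tau(w)\|$. Then for every $s\in\mathbb R^d$,*
$$\big|\Psi_P(w+s)-\Psi_P(w)-\langle\mathbb E_\tau b^\tau(w),s\rangle\big|\le C\big(\|s\|^2+\|P\|^2\mu^2\big).$$

**Proof.** Fix $\tau$, and write $a_j=\nabla f_j(w)$ and $u_j=u_j^\tau(w)$. Let $\dot a_j$ and $\dot u_j=-P\sum_{i\prec_\tau j}\dot a_i$ be their increments from $w$ to $w+s$. Then $\|\dot a_j\|\le L\|s\|$ and $\|\dot u_j\|\le nL\|P\|\|s\|$.

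By smoothness, the first term in the bracket of (2) changes by
$$\langle\nabla f_j(w+u_j),s+\dot u_j\rangle+\mathcal O(\|s\|^2)=\langle\nabla f_j(w+u_j),s\rangle+\langle a_j,\dot u_j\rangle+\mathcal O\big(\|s\|^2+\mu\|P\|\|s\|\big).$$
The second term changes by $-\frac12\langle a_j,\dot u_j\rangle-\frac12\langle\dot a_j,u_j\rangle+\mathcal O(\|s\|^2)$.

Sum over $j$. Apart from $n\langle b^\tau(w),s\rangle$ and errors of the allowed size, what remains is
$$\frac12\sum_j\big(\langle a_j,\dot u_j\rangle-\langle\dot a_j,u_j\rangle\big)=\frac12\sum_{i\prec_\tau j}\big(\langle a_i,P\dot a_j\rangle-\langle a_j,P\dot a_i\rangle\big).\tag{5}$$
Each summand changes sign when $i$ and $j$ are exchanged. Both orders of a pair have probability $\frac12$, so (5) has mean zero. ∎

**Proof of Theorem 2.** We may assume $\ln(1/\delta)\le\ln T$, since otherwise Theorem 1 gives the claim. Theorem 1 also gives the deterministic bound $H\le C\ln T$.

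Take $\Lambda=\ln^2T$. Let $P_k$ be diagonal, with entry $\gamma_{k,l}$ if $l$ is loud in epoch $k$ and $0$ otherwise. It is $\mathcal F_k$-measurable. By Lemma 1(c), every loud coordinate satisfies
$$\gamma_{k,l}\le\frac1{\ln T},\qquad p_{k,l}\le\frac C{\ln T},\qquad\gamma_{k,l}\le C\gamma_{k+1,l}.\tag{6}$$
Define
$$\omega_k=\sum_{l\text{ quiet}}p_{k,l}+\frac{p_k}{\ln T}.$$
By Lemma 1(d), $\sum_{k\le T}\omega_k\le C\ln\ln T$.

**Stage I: Comparing the epoch with its model.** In epoch $k$ we use $u_j^\tau$ and $b^\tau$ with $P=P_k$. Lemma 1(a) and (6) give $\|P_k\nabla f_i(w_k)\|\le C\sqrt{p_k}$ for all $i$. Thus $\|u_j^\tau(w_k)\|\le C\sqrt{p_k}$ for *every* $\tau$, not only for $\tau_k$.

Put $\bar b_k=\mathbb E_\tau b^\tau(w_k)$ and $\zeta_k=b^{\tau_k}(w_k)-\bar b_k$. Then $\bar b_k$ is $\mathcal F_k$-measurable, and
$$\mathbb E[\zeta_k\mid\mathcal F_k]=0,\qquad\|\zeta_k\|+\|\bar b_k-\nabla f(w_k)\|\le C\sqrt{p_k}\le C,\qquad\|\bar b_k\|^2\le CH.\tag{7}$$

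Compare the true step on component $i$ with the model step $-P_k\nabla f_i(w_k)$. In a quiet coordinate they differ by at most $\sqrt{p_{k,l}}$. In a loud coordinate, if $g$ is the partial derivative actually used, they differ by at most
$$(\gamma_{k,l}-\gamma_{k+1,l})|g|+\gamma_{k,l}\,nL\sqrt{p_k}\le p_{k,l}\gamma_{k,l}|g|+\frac{C\sqrt{p_k}}{\ln T}\le\frac{C\sqrt{p_k}}{\ln T}.$$
So every component is evaluated within $C\sqrt{\omega_k}$ of its model position, and
$$b_k=\bar b_k+\zeta_k+e_k,\qquad\|e_k\|^2\le C\omega_k.\tag{8}$$

**Stage II: Descent of the auxiliary function.** Lemma 3 gives
$$\Psi_{P_k}(w_{k+1})-\Psi_{P_k}(w_k)\le\langle\bar b_k,s_k\rangle+C\|s_k\|^2+C\omega_k.$$
By Lemma 1(b), (8) and Young's inequality,
$$\bar b_{k,l}s_{k,l}\le-\frac{3n}4\gamma_{k+1,l}\bar b_{k,l}^2-n\gamma_{k+1,l}\bar b_{k,l}\zeta_{k,l}+C\omega_k+Cq_k.$$
For quiet $l$ we have $s_{k,l}^2\le n^2\omega_k$. For loud $l$, Lemma 1(a,b), (6) and (7) give
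$$s_{k,l}^2\le n^2\gamma_{k+1,l}|b_{k,l}|\sqrt{p_{k,l}}+n^2p_{k,l}^2\le n^2\gamma_{k+1,l}|\bar b_{k,l}|\sqrt{p_k}+C\omega_k.$$
Hence in both cases $Cs_{k,l}^2\le\frac n4\gamma_{k+1,l}\bar b_{k,l}^2+C'\omega_k$. Altogether,

$$\Psi_{P_k}(w_{k+1})-\Psi_{P_k}(w_k)\le-\frac n2\sum_l\gamma_{k+1,l}\bar b_{k,l}^2-n\sum_l\gamma_{k+1,l}\bar b_{k,l}\zeta_{k,l}+C\omega_k+Cq_k.\tag{9}$$

To telescope (9), we must pay for changing $P$. If $\|P\|,\|P'\|\le1/\ln T$, then (2) and Lemma 1(c) give
$$|\Psi_P(w_k)-\Psi_{P'}(w_k)|\le C\ln T\,\|P-P'\|.$$
Each diagonal entry of $P_k$ jumps up at most once, to at most $1/\ln T$, and never increases afterwards. The sequence $0,P_1,\dots,P_K,0$ therefore has total variation at most $2d/\ln T$, and all the changes together cost at most $C$.

Define
$$\Sigma_K=\sum_{k\le K}\sum_l\gamma_{k+1,l}\bar b_{k,l}^2,\qquad M_K=-n\sum_{k\le K}\sum_l\gamma_{k,l}\bar b_{k,l}\zeta_{k,l}.$$
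Since $\sum_k(\gamma_{k,l}-\gamma_{k+1,l})\le1$, replacing $\gamma_{k+1,l}$ by $\gamma_{k,l}$ in the second sum of (9) costs at most $C\sqrt H$ in total. Recalling that $\Psi_0=f$, we get for all $K\le T$
$$f(w_{K+1})-f^*+\frac n2\Sigma_K\le M_K+C\ln\ln T+CH^{3/4}.\tag{10}$$

**Stage III: Concentration.** By (7), $M_K$ is a martingale whose $k$-th increment is bounded in absolute value by the $\mathcal F_k$-measurable quantity $\beta_k=C\big(\sum_l\gamma_{k,l}\bar b_{k,l}^2\big)^{1/2}$. The same replacement of rates shows that $\sum_{k\le K}\beta_k^2\le C_1(\Sigma_K+H)$ for a constant $C_1$.

By Hoeffding's lemma, $\exp\big(\theta M_K-\frac{\theta^2}2\sum_{k\le K}\beta_k^2\big)$ is a supermartingale. Take $\theta=1/(2C_1)$ and apply Ville's inequality. With probability at least $1-\delta$,
$$M_K\le\tfrac14(\Sigma_K+H)+2C_1\ln(1/\delta)\qquad\text{for all }K\le T.$$
Insert this in (10) and maximize over $K$. We obtain $H+\Sigma_T\le C(\ln\ln T+\ln(1/\delta))$. Lemma 2 with $a_k=\bar b_k$ completes the proof. ∎

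## 6 Tightness of the rates

**Theorem 3.** *Fix $\eta,\nu_0,L,D_0,\Delta>0$, $D_1\ge1$, $n\ge2$ and $d\ge1$. There is $c>0$ such that the following hold for all sufficiently large $T$.*

*(i) If $n\ge3$ and $d\ge3$, then for each fixed order there is an admissible problem on which AdaGrad satisfies*
$$\min_{k\le T}\|\nabla f(w_k)\|^2\ge c\,\frac{\sqrt{\ln T\ln\ln T}}{\sqrt T}.$$

*(ii) If $d\ge5$, there is an admissible problem on which AdaGrad with any balanced scheme satisfies, with probability at least $1-T^{-1/2}$,*
$$\min_{k\le T}\|\nabla f(w_k)\|^2\ge c\,\frac{\ln\ln T}{\sqrt T}.$$

*(iii) There is an admissible problem on which AdaGrad-Norm satisfies $\min_{k\le T}\|\nabla f(w_k)\|^2\ge c/\sqrt T$ for every sequence of orders.*

The proof is in Appendix B. We first make the loss climb by an amount $E$. One extra coordinate then spends this height by descending for $T$ epochs along a slope whose square is of order $E/\sqrt T$.

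For (i), the gradients in a loud coordinate rotate slowly among the components, so that the antisymmetric sum (5) keeps one sign. This lets a quiet coordinate climb while seeing almost no gradient.

For (ii), that effect averages out, but a weaker one survives. During an epoch, the position of a loud coordinate reveals which of two components came first. The objective turns this information into mean-zero kicks on a quiet coordinate, and these kicks do not cancel within the epoch. The squared steps of the quiet coordinate add up to order $\ln\ln T$, and a one-way ratchet converts a fixed fraction of that total into height.

**Remark 2.** The constructions also show that the bounds on $H$ for AdaGrad in Theorems 1 and 2 are sharp in $T$. Shuffling only once draws the bad order of (i) with probability $1/n!$, so for fixed $n$ its expected worst-case rate is that of a fixed order.

## 7 Related works

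**Convergence of AdaGrad.** For stochastic gradients that are unbiased at every step, non-convex rates of order $1/\sqrt T$ up to logarithms were proved by Ward et al. (2020), Faw et al. (2022), Attia and Koren (2023), Wang et al. (2023), and Hong and Lin (2024). The closest result to ours is Theorem 7 of Wang et al. Their auxiliary function handles the correlation between a gradient and its own conditioner, whereas $\Psi_P$ handles the bias that one coordinate creates in another. Huang et al. (2020) and Pauwels (2021) analyze sampling without replacement for modified adaptive rules.

**Shuffled SGD.** With tuned step sizes, shuffled SGD has rate $\mathcal O(T^{-2/3})$ for both random and fixed orders (Mishchenko et al., 2020; Nguyen et al., 2021). In those bounds, randomness improves only the dependence on $n$. They also show that Theorem 3 is a limitation of AdaGrad and not of the problem class. The mean bias of an epoch was identified as a regularizer by Smith et al. (2021) and studied further by Beneventano (2023). To first order in a scalar $P$, our $\Psi_P$ equals the modified loss of Smith et al. up to a multiple of $\|\nabla f\|^2$. Reversing an order to cancel bias was proposed by Rajput et al. (2022).

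**Lower bounds.** Jiang et al. (2024) and Crawshaw and Liu (2025) prove lower bounds for AdaGrad with independent noise. We borrow two devices from the SGD lower bounds of Drori and Shamir (2020). One is to prescribe a trajectory and then interpolate it. The other is to keep a constant slope in one coordinate while the others pay for the descent. The ratchet in Appendix B.3 is modelled on the ratchet and pawl of Feynman et al. (1963).

## 8 Conclusion

Randomness of the order does help AdaGrad: it lowers the worst-case factor in front of $1/\sqrt T$ from $\sqrt{\ln T\ln\ln T}$ to $\ln\ln T$, and no further. Both factors come from coordinates with very different conditioners, and both disappear for AdaGrad-Norm.

The results are sharp in $T$ only. We have not optimized the dependence on $n$ and $d$, and the hard instances depend on the horizon. The smallest dimensions and the case of two components in a fixed order remain open. So does the question of whether Lipschitz Hessians remove the factor $\ln\ln T$.

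## Appendix A. Preparations

**Proof of Lemma 1.** Fix an epoch and a coordinate. Let $\nu\le\nu'\le\nu^+$ be the conditioner at the start of the epoch, just after a given step, and at the end of the epoch. Let $g$ be the partial derivative used in that step, and let $p=1-\nu/\nu^+$.

(a) We have $g^2/\nu^+\le g^2/\nu'\le1-\nu/\nu'\le p$. Summing over the steps and using Assumption 1 gives the three consequences.

(b) Sum the following bound over the steps:
$$|g|\Big(\frac1{\sqrt{\nu'}}-\frac1{\sqrt{\nu^+}}\Big)\le\sqrt p\,\big(1-\sqrt{1-p}\big)\le p^{3/2}.$$

(c) Combine Assumption 2, part (a), $p_k\le d$, and $\|\nabla f\|^2\le2L(f-f^*)$.

(d) Every step has length at most $\sqrt d$. So all gradients in the first $T$ epochs are $\mathcal O(T)$, and $\nu_{T+1,l}=\mathcal O(T^3)$. The first bound now follows from $p\le\ln(\nu^+/\nu)$. So does the second, after bounding by $1$ the term of the epoch in which $\Lambda$ is crossed.

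For the other two bounds, use $\sum_k(\nu^+-\nu)/(\nu^+)^{1+a}\le1/a$ for $a>0$. The case $a=\frac12$ is the third bound. The fourth follows from (c) and
$$p^{3/2}=(\nu^+-\nu)^{1/2}\,\frac{\nu^+-\nu}{(\nu^+)^{3/2}},\qquad p^3\sqrt{\nu^+}\le p^{7/4}\sqrt{\nu^+}=(\nu^+-\nu)^{3/4}\,\frac{\nu^+-\nu}{(\nu^+)^{5/4}}.\qquad∎$$

We also use the following classical theorem.

**Extension theorem** (Whitney, 1934; Glaeser, 1958). *Let $S\subset\mathbb R^2$ be finite. Suppose that $V:S\to\mathbb R$ and $g:S\to\mathbb R^2$ satisfy, for all $a,b\in S$,*
$$\|g(a)-g(b)\|\le M\|a-b\|,\qquad|V(b)-V(a)-\langle g(a),b-a\rangle|\le M\|a-b\|^2.$$
*Then some differentiable function on $\mathbb R^2$ has values $V$ and gradients $g$ on $S$, and its gradient is Lipschitz with constant at most an absolute multiple of $M$.*

## Appendix B. Proof of Theorem 3

All runs start at the origin, and unused coordinates are ignored by the objective. Fix $\kappa\in(0,\frac12]$ with $5\kappa\le\min\{L,\Delta\}$ and $5\kappa^2\le D_0$. Throughout, $T$ is large, and $o(\cdot)$ is uniform over $k\le T$. We write $C_0$ for constants that depend only on $n$.

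### B.1 From height to slow convergence

A **pump** is a family $F_1,\dots,F_n$ on $\mathbb R^m$, with mean $F$, such that $|F(0)|\le\kappa$ and each $\nabla F_i$ is $\kappa$-Lipschitz and bounded in norm by $\kappa$. A run of AdaGrad on a pump **climbs to height $E$** if
$$F(w_{k,j})\ge E\sqrt{k/T}-\kappa\qquad\text{for all }k\le T,\ j\le n.$$

**Lemma 4.** *Given a pump and $E\in[0,\ln T]$, there is an admissible problem on $\mathbb R^{m+1}$ with the following property. For every sequence of orders under which the run on the pump climbs to height $E$, the run on this problem satisfies*
$$\min_{k\le T}\|\nabla f(w_k)\|^2\ge\alpha^2:=\frac{\kappa(E+\kappa)}{2n\sqrt T}.$$

**Proof.** For large $T$ we have $\alpha\le\kappa$. Let $\Phi(u)=u$ for $u\ge-3\kappa$, and let $\Phi'(u)=\max\{0,4+u/\kappa\}$ for smaller $u$. Then $\Phi\ge-4\kappa$, $0\le\Phi'\le1$, and $\Phi'$ is $1/\kappa$-Lipschitz. With $e_1=1$, $e_2=-1$ and $e_i=0$ otherwise, define
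$$f_i(w,v)=\Phi\big(F(w)-\alpha v\big)+F_i(w)-F(w)+\kappa e_iv.$$
The mean is $f=\Phi(F-\alpha v)$. Each $\nabla f_i$ is $5\kappa$-Lipschitz, $\|\nabla f_i-\nabla f\|^2\le5\kappa^2$, and $f(0)-f^*\le5\kappa$. So the problem is admissible.

While $F-\alpha v\ge-3\kappa$, we have $\nabla f_i=(\nabla F_i,\ \kappa e_i-\alpha)$. Then $w$ follows the run on the pump, and $|\partial_vf|=\alpha$.

The conditioner of $v$ gains at least $2\kappa^2$ per epoch, so its rate in epoch $k$ is at most $1/(\kappa\sqrt k)$. Since the rates are non-increasing, the terms $\pm\kappa$ move $v$ by at most $\kappa$ over all completed epochs, and by at most $\kappa$ in the current one. Throughout epoch $k$, therefore,
$$\alpha v\le\frac{2n\alpha^2\sqrt k}\kappa+2\kappa\alpha\le E\sqrt{k/T}+2\kappa.$$
By induction over the steps, $F-\alpha v\ge-3\kappa$ at every point where a gradient is taken in the first $T$ epochs. ∎

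Taking $m=0$, $F=0$ and $E=0$ proves Theorem 3(iii), since the two algorithms coincide in one dimension. Setting $\alpha=0$ in the construction gives an admissible problem on which the loss rises by at least $E-2\kappa$, as claimed in Remark 2.

### B.2 A pump for a fixed order

Let $n\ge3$, and relabel the components so that the order is $1,\dots,n$. We build a pump in the $(y,z)$-plane. Let $\lambda\in(0,1]$ be a small constant, chosen below, and put
$$U=T^{-1/4},\quad N_k=1+\tfrac n2U^2(k-1),\quad A_k=\frac U{\sqrt{N_k}},\quad\rho^2=\frac{\ln\ln T}{16\ln T},\quad h_k=\rho A_k,\quad\theta_j=\frac{2\pi j}n.$$
Since $\frac n2A_k^2=(N_{k+1}-N_k)/N_k\le1$, for $K\le T$ we have
$$\ln N_{K+1}\le\frac n2\sum_{k\le K}A_k^2\le2\ln N_{K+1}\le2\ln T.\tag{11}$$

**Step 1: The trajectory.** We prescribe gradients $g_{k,j}=(g^y_{k,j},g^z_{k,j})$, and let the AdaGrad update generate the points $w_{k,j}=(y_{k,j},z_{k,j})$.

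In $z$, choose the gradient so that every step of epoch $k$ equals $+h_k$. Such a step divides the conditioner $\nu^z$ by $1-h_k^2$, and its gradient is $-h_k\sqrt{\nu^z}$ with the updated conditioner. By (11),
$$\ln\nu^z\le2n\sum_{k\le T}h_k^2\le8\rho^2\ln T=\tfrac12\ln\ln T.$$
Hence $|g^z_{k,j}|\le h_k(\ln T)^{1/4}=o(A_k)$. Also $g^z_{k+1,j}/g^z_{k,j}=1+\mathcal O(A_k^2)$, so $|g^z_{k+1,j}-g^z_{k,j}|=o(h_k)$.

In $y$, set
$$g^y_{k,j}=U\cos(\phi_k-\theta_j),\qquad\phi_1=0,\qquad\phi_{k+1}=\phi_k+\lambda h_k/U.$$
Over an epoch these gradients sum to $0$, and their squares sum to $nU^2/2$. So the conditioner of $y$ at the start of epoch $k$ is $N_k$, and
$$y_{k,j}=y_{k,1}-A_k\sum_{i<j}\cos(\phi_k-\theta_i)+\mathcal O(A_k^3),\qquad y_{k+1,1}=y_{k,1}+\mathcal O(A_k^3).$$
In particular, $|y_{k,j}|=\mathcal O(U\ln T)=o(1)$.

We have $A_{k+1}=A_k+\mathcal O(A_k^3)$, $\ \phi_{k+1}-\phi_k\le\rho=o(1)$, and $A_k^2=o(\phi_{k+1}-\phi_k)$. Therefore
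$$y_{k+1,j}-y_{k,j}=\frac{\lambda h_kA_k}U\Big(\sum_{i<j}\sin(\phi_k-\theta_i)+o(1)\Big).\tag{12}$$
For each $j$, it follows that
$$z_{k+1,j}-z_{k,j}\ge h_k,\qquad\|w_{k+1,j}-w_{k,j}\|\le2nh_k,\qquad\|g_{k+1,j}-g_{k,j}\|\le2\lambda h_k.\tag{13}$$

**Step 2: The functions.** Component $j$ is queried only at $w_{1,j},\dots,w_{T,j}$. Prescribe its values there by
$$V_{1,j}=0,\qquad V_{k+1,j}=V_{k,j}+\langle g_{k,j},w_{k+1,j}-w_{k,j}\rangle.$$

Let $k<k'$ and $R=\sum_{k\le i<k'}h_i$. By (13), $R\le\|w_{k',j}-w_{k,j}\|$, the polygon from $w_{k,j}$ to $w_{k',j}$ has length at most $2nR$, and any two gradients along it differ by at most $2\lambda R$. For $g\in\{g_{k,j},g_{k',j}\}$ we conclude that
$$|V_{k',j}-V_{k,j}-\langle g,w_{k',j}-w_{k,j}\rangle|\le4n\lambda R^2.$$
The extension theorem applies with $M=4n\lambda$. It gives a function $\tilde F_j$ with these values and gradients, whose gradient is $C_0\lambda$-Lipschitz.

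Let $Z=z_{T,n}$. Take a smooth map $\Pi$ from the plane into $[-2,2]\times[-1,Z+1]$ that is the identity on $[-1,1]\times[0,Z]$ and has first and second derivatives bounded by an absolute constant. Every point of the larger rectangle is within distance $3$ of some $w_{k,j}$, where $\|\nabla\tilde F_j\|=o(1)$. So $F_j=\tilde F_j\circ\Pi$ has a gradient that is bounded by $C_0\lambda$ and $C_0\lambda$-Lipschitz. Fix $\lambda$ with $C_0\lambda\le\kappa$. By construction, AdaGrad on $F_1,\dots,F_n$ follows the prescribed trajectory.

**Step 3: The height.** For $n\ge3$ and every $\phi$,
$$\sum_{i<j}\sin(\phi-\theta_i)\cos(\phi-\theta_j)=\frac12\sum_{i<j}\sin(\theta_j-\theta_i)=\frac n4\cot\frac\pi n>0.$$
The terms $\sin(2\phi-\theta_i-\theta_j)$ cancel, because the second elementary symmetric function of the $n$-th roots of unity vanishes.

Let $\bar V_k=\frac1n\sum_jV_{k,j}$. From (12) and $|g^z_{k,j}|=o(A_k)$,
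$$\bar V_{k+1}-\bar V_k=\lambda\rho A_k^2\Big(\frac14\cot\frac\pi n+o(1)\Big).$$
By (11), $\bar V_k\ge c_1\rho\ln N_k$ for a constant $c_1>0$. The points of one epoch lie within $\mathcal O(U)$ of each other, so $F(w_{k,j})=\bar V_k+o(1)$. In particular $|F(0)|\le\kappa$, and the family is a pump.

Put $E=\frac14c_1\rho\ln T$, which is of order $\sqrt{\ln T\ln\ln T}$. If $k\ge T^{3/4}$, then $N_k\ge T^{1/4}$ and $\bar V_k\ge E$. Otherwise $\bar V_k\ge0$ and $E\sqrt{k/T}=o(1)$. The run thus climbs to height $E$, and Lemma 4 proves Theorem 3(i). ∎

### B.3 A pump for balanced schemes

This pump has four coordinates: a clock $t$, a coordinate $y$ that records the order, a randomly kicked coordinate $x$, and a ratchet $z$.

**Step 1: The functions.** Put
$$A^2=\frac{\ln T}{8T},\quad\ell^2=\frac{(\ln T)^{1/4}}T,\quad h=T^{-11/20},\quad m_k=1+k\ell^2,\quad\sigma_k=\ell\sqrt{m_k},\quad U_k=A(1-A^2)^{\frac12-k}.$$
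For $k\le T$ we have $\sigma_k=o(A)$ and $U_k\le AT^{1/4}=o(1)$. The increments $\sigma_{k+1}-\sigma_k\le\ell^3$ and $U_{k+1}-U_k\le2A^2U_k$ are both $o(h^2)$.

Let $t_{k,j}$ be the points that AdaGrad visits when the gradient is always $-h$. Since $nTh^2=o(1)$, consecutive points are between $h/2$ and $h$ apart. Choose smooth monotone functions $\sigma(t)$ and $U(t)$ that equal $\sigma_k$ and $U_k$ on $[t_{k,1},t_{k,n}]$ and are constant on each side of $[t_{1,1},t_{T,n}]$. Interpolating across each gap with a rescaled smooth step makes their first and second derivatives $o(1)$.

Fix smooth functions $\psi,\varphi,\chi$ that are bounded together with their first two derivatives, such that:

- $\psi(u)=u$ on $[-1,1]$;
- $\varphi(u)=\arcsin u$ on $[-\frac12,\frac12]$;
- $|\chi|\le1$, $\ \chi(0)=\chi'(0)=0$, and $\chi(u)=\operatorname{sign}u$ for $|u|\ge1$.

Let $B=\max|\chi'|\ge1$. Define
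$$R(X,Z)=\chi(X)\cos Z+\tfrac14(Z-\sin2Z),$$
$$F=-ht+\sigma(t)A\,\chi\Big(\frac yA\Big)\psi\Big(\frac xA\Big)+\frac\lambda2\psi(x)^2+\lambda\ell^2R\Big(\frac x\ell,\frac z\ell\Big),$$
$$F_1=F+U(t)\varphi(y),\qquad F_2=F-U(t)\varphi(y),\qquad F_i=F\quad(i\ge3).$$
The gradients and Hessians of all $F_i$ have norm at most $C_0\lambda+o(1)$, and $F(0)=0$. Fix $\lambda\le1/(16B)$ with $C_0\lambda\le\kappa/2$. Then the family is a pump. We write $X=x/\ell$ and $Z=z/\ell$.

**Step 2: The clock and the kicks.** The derivatives $\sigma'$ and $U'$ vanish at every $t_{k,j}$, so the clock visits exactly these points.

Since $\chi'$ vanishes at $0$ and $\pm1$, only components 1 and 2 move $y$ while $y\in\{0,\pm A\}$. Suppose that epoch $k$ starts with $y=0$ and conditioner $(1-A^2)^{2-2k}$, as it does for $k=1$.

- The earlier of the two components has $y$-derivative $\pm U_k$. It raises the conditioner to $(1-A^2)^{1-2k}$ and moves $y$ to $\mp A$.
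- The later one then has $y$-derivative $\mp U_k/\sqrt{1-A^2}$. It raises the conditioner to $(1-A^2)^{-2k}$ and returns $y$ to $0$.

By induction this happens in every epoch. So $\epsilon_{k,j}:=\chi(y_{k,j}/A)\in\{0,\pm1\}$, and
$$\epsilon_k:=\sum_j\epsilon_{k,j}=\tau_k^{-1}(1)-\tau_k^{-1}(2).$$
Under a balanced scheme, every component has expected position $(n+1)/2$. Hence $\epsilon_k$ is independent of $\mathcal F_k$, has mean zero, and satisfies $|\epsilon_k|\ge1$.

**Step 3: The rates of $x$ and $z$.** While $|x|\le A$, the $x$-derivative is
$$g^x=\sigma_k\epsilon_{k,j}+\lambda x+\lambda\ell\,\partial_XR,\qquad\text{so that}\qquad|g^x-\lambda x|\le2\sigma_k.\tag{14}$$
A step with rate $\gamma\le1$ sends $x$ to $(1-\gamma\lambda)x-\gamma(g^x-\lambda x)$. As $\sigma_k$ is increasing, the bound $\lambda|x|\le2\sigma_k$ is preserved. Since $\sigma_k=o(A)$, (14) always applies, and $|g^x|\le4\sigma_k$.

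Every epoch contains two consecutive steps with $\epsilon_{k,j}=0$ and $\epsilon_{k,j+1}=\pm1$. Their $x$-derivatives differ by at least $\sigma_k-4\lambda\sigma_k-2\lambda B\ell\ge\sigma_k/2$. Epoch $k$ therefore adds between $\sigma_k^2/16$ and $16n\sigma_k^2$ to the conditioner of $x$.

Now $1+\sum_{i\le k}\sigma_i^2$ is comparable to $m_k^2$, and the $z$-derivative is at most $2\lambda\ell$ in absolute value. Throughout epoch $k$, the rates of $x$ and $z$ thus satisfy
$$\frac c{m_k}\le\gamma^x\le\frac C{m_k},\qquad\frac c{\sqrt{m_k}}\le\gamma^z\le1.\tag{15}$$
In particular, each step moves $X$ by at most $C/\sqrt{m_k}$.

**Step 4: The ratchet.** A step sends $Z$ to $Z-\lambda\gamma^z\partial_ZR(X,Z)$, where
$$\partial_ZR=\sin^2Z-\chi(X)\sin Z-\tfrac14,\qquad|\partial_Z^2R|\le2.$$
For given $X$ and $\gamma^z$, this map is increasing in $Z$, and it moves every multiple of $\pi$ upwards. So $J=\lfloor Z/\pi\rfloor$ starts at $0$ and never decreases.

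If $(-1)^JX\ge1$, then $\chi(X)\sin Z=|\sin Z|$, and so $\partial_ZR\le-\frac14$. By (15), such a step increases $Z$, and it moves $X$ by at most a constant $C_2$ times that increase. Put $M=1+C_2\pi$. We conclude:

> Once $(-1)^JX\ge M$, the index $J$ increases no later than the first time that $X$ comes back past $(-1)^J$.

Indeed, otherwise $Z$ would gain more than $\pi$ while $J$ stayed constant.

We now count the swings of $X$ between $M$ and $-M$. Let $X_k$ be its value at the start of epoch $k$, and let
$$k_0=\lceil T(\ln T)^{-3/16}\rceil,\qquad k_1=\lceil T(\ln T)^{-1/8}\rceil.$$
Set $I_{k_0-1}=0$. For $k\ge k_0$, let $I_k=I_{k-1}+1$ if $(-1)^{I_{k-1}}X_k\ge M$, and $I_k=I_{k-1}$ otherwise.

We claim that $J\ge i-1$ when the count reaches $i$. This is clear for $i=1$. If it holds with equality for some $i$, then $(-1)^JX\ge M$ at that time, so $J$ increases by the time the count reaches $i+1$. This proves the claim, and hence
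$$Z\ge\pi(I_{k_1}-1)\qquad\text{from epoch }k_1\text{ on}.\tag{16}$$

**Step 5: There are many swings.** Let $k\ge k_0$, so that $m_k\ge(\ln T)^{1/16}\to\infty$. Let $\gamma$ be the rate of $x$ at the start of epoch $k$. During the epoch this rate changes by a relative amount $\mathcal O(\sigma_k^2)=o(1/\sqrt{m_k})$, and $X$ moves by $o(1)$. So (14) gives
$$X_{k+1}-X_k=-\gamma\sqrt{m_k}\,\epsilon_k-n\lambda\gamma\,(X_k+e_k),\qquad|e_k|\le B':=B+2.$$

Put $Y_k=(-1)^{I_k}X_k$ and $W_k=(-1)^{I_k}(X_{k+1}-X_k)$. Then $Y_k<M$ and $|W_k|\le C/\sqrt{m_k}=o(1)$. Moreover,
$$\mathbb E[W_k\mid\mathcal F_k]\ge-n\lambda\gamma(Y_k+B'),\qquad\mathbb E[W_k^2\mid\mathcal F_k]\ge\big(\gamma\sqrt{m_k}-n\lambda\gamma B'\big)^2\ge c_2\gamma,$$
where the second moment is bounded below by the conditional variance.

Consider $G(Y)=Y+e^{\beta(Y+B'+1)}$ for a constant $\beta\ge1$. For large $T$ we have $\beta|W_k|\le\frac12$, and $e^u\ge1+u+u^2/4$ for $|u|\le\frac12$. We claim that, for $\beta$ large enough,
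$$\mathbb E\big[G(Y_k+W_k)-G(Y_k)\mid\mathcal F_k\big]\ge n\lambda\gamma\ge c/m_k.\tag{17}$$

- If $Y_k\le-B'-1$, then $\mathbb E[W_k\mid\mathcal F_k]\ge n\lambda\gamma$. Since $G$ is convex and $G'\ge1$, (17) follows.
- Otherwise the exponential in $G(Y_k)$ is at least $1$. The left side of (17) is at least this exponential times $\gamma\big(c_2\beta^2/4-2\beta n\lambda(M+B')\big)$, which exceeds $n\lambda\gamma$ for large $\beta$.

Define
$$S=\sum_{k_0\le k<k_1}\big[G(Y_k+W_k)-G(Y_k)\big],\qquad\Gamma=\sum_{k_0\le k<k_1}\frac1{m_k}\ge\frac1{\ell^2}\ln\frac{m_{k_1}}{m_{k_0}}\ge\frac{c\ln\ln T}{\ell^2}.$$
The function $G$ is Lipschitz on $(-\infty,M+1]$, so the martingale part of $S$ has variance at most $C\Gamma$. By (17) and Chebyshev's inequality, $S\ge c\Gamma$ with probability at least $1-C/\Gamma\ge1-T^{-1/2}$.

On the other hand, $Y_{k+1}=Y_k+W_k$ unless the count increases. When it does, $Y_k+W_k\in[M,M+1]$ and $Y_{k+1}=-(Y_k+W_k)$, so $G$ drops by at most a constant. Telescoping gives
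$$S\le G(M)+|X_{k_0}|+CI_{k_1}.$$
Since $|X_{k_0}|\le2\sqrt{m_{k_0}}/\lambda=o(\Gamma)$, we have $I_{k_1}\ge c\Gamma$ with probability at least $1-T^{-1/2}$.

**Step 6: The height.** Along the run, $Z\ge0$ and $F\ge\lambda\ell^2Z/4-o(1)$. On the event of Step 5, (16) gives $F\ge E:=c\ln\ln T$ from epoch $k_1$ on, for a constant $c>0$. Before epoch $k_1$ we have $F\ge-o(1)$ and $E\sqrt{k/T}\le E(\ln T)^{-1/16}=o(1)$. The run therefore climbs to height $E$, and Lemma 4 proves Theorem 3(ii). ∎
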